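\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{A Short Proof That Episodic Upside-Down Reinforcement Learning\\
Can Miss the Optimum in Stochastic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Episodic Upside-Down Reinforcement Learning (eUDRL) trains an agent to imitate
its own past actions, relabeled with the goals they happened to reach.
\v{S}trupl et al.~\cite{strupl2022} proved that it cannot converge to the set of
optimal policies when, at some state, two goals have no optimal last action in
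common although every action can reach both.
Their proof is by contradiction and compares the odds of the two optimal action sets.
Here we prove the same statement directly from one pointwise inequality: for both
goals, the updated policy contains a fixed fraction of the same action distribution.
Summing this inequality over the actions finishes the proof and bounds the error at
every iteration.
When all goals can follow all state-action pairs, the same idea also covers horizons
greater than one.
Like the original result, ours concerns finite environments and exact updates.
\end{abstract}

\noindent\textbf{Keywords:} upside-down reinforcement learning, goal-conditioned
supervised learning, hindsight relabeling, minorization

\section{Introduction}

Upside-Down RL~\cite{schmidhuber2019,srivastava2019} and Goal-Conditioned Supervised
Learning (GCSL)~\cite{ghosh2019} give the agent a command, consisting of a goal $g$ and
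a number of steps $h$, and teach it to obey by supervised learning on relabeled
experience. \v{S}trupl et al.~\cite{strupl2022} formalized the episodic version of
this scheme as eUDRL. Their main result, \cite[Lemma~1]{strupl2022}, rules out
convergence to the optimum in a broad class of stochastic environments.
Failures of related methods were exhibited through counterexamples by
Paster et al.~\cite{paster2022}, Brandfonbrener et al.~\cite{brandfonbrener2022} and
Eysenbach et al.~\cite{eysenbach2022}, while \cite{strupl2025} studies the stability
of eUDRL near deterministic kernels. The only earlier proof of the general statement
that we know of is the original one.

Our purpose is to give a simpler proof under the same hypotheses. It consists of one
application of Bayes' rule (Section~\ref{sec:recursion}), followed by one inequality
and one sum (Appendix~\ref{ap:main}). It takes only definitions from earlier work.

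\section{Background: Command Extension}

We use the setting of \cite{strupl2022}. Consider a Markov Decision Process (MDP) with
finite state space $\cS$, finite action space $\cA$ and transition kernel
$p_T(s'|s,a)$, together with a map $\rho:\cS\to\cG$ into a finite set of goals.

\begin{definition}
(Command Extension (CE)) The CE with maximum horizon $N$ is the following
undiscounted MDP with action space $\cA$.
\begin{itemize}
\item Its state at time $t$ is $(S_t,H_t,G_t)\in\cS\times\{0,\dots,N\}\times\cG$.
The initial state has a given distribution.
\item For $h\geq1$, action $a$ moves $(s,h,g)$ to $(s',h-1,g)$ with probability
$p_T(s'|s,a)$. States with $h=0$ are absorbing.
\item A move from $(s,1,g)$ to $(s',0,g)$ with $\rho(s')=g$ earns $1$.
All other moves earn $0$.
\end{itemize}
\end{definition}

\paragraph{Values \& optimal policies.}
We write $V^\pi,Q^\pi$ for the values of a CE policy $\pi(a|s,h,g)$, and $V^*,Q^*$
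for the optimal values. A policy is optimal if $V^\pi=V^*$. With one step left,
\begin{equation}\label{eq:p}
Q^*((s,1,g),a)=p(g|s,a):=\sum_{s':\,\rho(s')=g}p_T(s'|s,a),
\end{equation}
and $V^\pi(s,1,g)=\sum_a\pi(a|s,1,g)\,p(g|s,a)$. At $(s,1,g)$, an optimal policy
therefore plays only maximizers of $p(g|s,\cdot)$. We measure distances between
policies in the $\ell_1$ norm over all their entries. In finite dimension the choice
of norm does not affect convergence.

\paragraph{Segment distribution.}
A segment is a run of one or more consecutive transitions of an episode, ending no
later than absorption. Each segment is sampled with probability proportional to its
expected number of occurrences under the current policy $\pi_n$. Its first state $s$,
length $h$, first action $a$ and reached goal $g$ thus have the joint distribution
\begin{equation}\label{eq:segments}
d_n(s,h,a,g)=c_n\sum_{t=0}^{N-h}
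\prob\bigl(S_t=s,\ H_t\geq h,\ A_t=a,\ \rho(S_{t+h})=g;\ \pi_n\bigr),
\end{equation}
where $c_n$ normalizes. We also write $d_n$ for its marginals and conditionals.

\paragraph{The eUDRL iteration.}
Starting from any $\pi_0$, eUDRL fits the first action of a segment by maximum
likelihood. The exact update is
\[
\pi_{n+1}(a|s,h,g):=d_n(a|s,h,g).
\]
In \cite{strupl2022} these conditionals are tacitly assumed to exist. We also allow
conditioning events of probability zero, in which case we take the action
distribution to be uniform, as in \cite{strupl2025}.

\section{eUDRL Recursion at Horizon 1}\label{sec:recursion}

Let $b_n(a|s,h):=d_n(a|s,h)$ be the distribution of the first action when the reached
goal is disregarded. This is the ``average'' policy $\pi_{A,n}$ of \cite{strupl2022}.
We need only that it is a probability distribution which does not depend on $g$.

For $h=1$, the Markov property factors $p(g|s,a)$ out of each term of
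\eqref{eq:segments}, giving $d_n(s,1,a,g)=d_n(s,1,a)\,p(g|s,a)$. Hence
\begin{equation}\label{eq:bayes}
\pi_{n+1}(a|s,1,g)=\frac{p(g|s,a)\,b_n(a|s,1)}{\sum_{a'}p(g|s,a')\,b_n(a'|s,1)},
\end{equation}
provided that $s$ is visited (i.e., $d_n(s,1)>0$) and the denominator is positive.
The factorization also identifies $p(g|s,a)$ with $d_n(g|s,1,a)$, the quantity called
$Q_A^{\pi_n,g}(s,1,a)$ in \cite{strupl2022}. This use of Bayes' rule is well known;
see \cite{strupl2022,eysenbach2022}.

\section{eUDRL Non-Optimality From a Common Lower Bound}\label{sec:nonopt}

We describe the idea before stating the result. Suppose that no action is much worse
than the best one at reaching $g$. Then the reweighting in \eqref{eq:bayes} leaves
every action a fixed fraction of its probability under $b_n$. If this happens for two
goals, their policies share that fraction of $b_n$. If, moreover, no action is optimal
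for both goals, then all of the shared probability counts as a mistake for one goal or
the other.

That the shared average policy causes the failure was already explained in
\cite{strupl2022} and \cite{eysenbach2022}. Russo~\cite{russo2026} measures, in
$\chi^2$ divergence, how little conditioning on success moves a policy. Our tool is
also classical: a common lower bound on several distributions is a Doeblin-type
minorization~\cite{meyn2009}, and bounding two errors by the overlap of two
distributions is Le Cam's two-point argument~\cite[Chapter~2]{tsybakov2009}.
What we add is its application to the following statement, whose hypotheses and last
sentence are those of \cite[Lemma~1]{strupl2022}.

\begin{restatable}{lemma}{mainlemma}\label{le:main}
(eUDRL non-optimality at remaining horizon 1)
Let $s\in\cS$ and $g_0,g_1\in\cG$ be such that the sets
$M_i:=\argmax_{a\in\cA}Q^*((s,1,g_i),a)$, $i=0,1$, are disjoint.
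Put $q_i:=\max_a p(g_i|s,a)$, and suppose that for some $0<\delta<1$,
\[
p(g_i|s,a)\geq(1-\delta)\,q_i\qquad\text{for all $a\in\cA$ and $i=0,1$.}
\]
Let $e_i(\pi):=\sum_{a\notin M_i}\pi(a|s,1,g_i)$ be the probability of a non-optimal
action for $g_i$. Then, for every $\pi_0$ and every $n\geq0$,
\[
e_0(\pi_{n+1})+e_1(\pi_{n+1})\geq1-\delta.
\]
In particular, the eUDRL policies $(\pi_n)$ do not tend to the set of optimal policies.
\end{restatable}

The proof is in Appendix~\ref{ap:main}. For comparison, the proof in
\cite{strupl2022}, which is also elementary, assumes convergence and chooses a
tolerance depending on $\delta$. It derives four inequalities involving two
normalizing constants and the masses $b_n(M_0|s,1)$ and $b_n(M_1|s,1)$, and sets aside
the cases where a mass is $0$ or $1$. It then divides the inequalities in pairs and
shows that the resulting odds are incompatible. Bounding each action separately makes
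these steps unnecessary.

Horizons greater than one are left untreated in \cite{strupl2022}, where they are
expected to need more involved arguments. A pointwise bound is useful here because it
can be multiplied along a trajectory. At the price of a stronger positivity
assumption, this gives a supplement to Lemma~\ref{le:main}, proved in
Appendix~\ref{ap:horizons}.

\begin{restatable}{lemma}{horizonlemma}\label{le:horizons}
(eUDRL non-optimality at any remaining horizon)
Suppose that $\eta:=\min_{s,a,g}p(g|s,a)>0$. Then, for all $s\in\cS$,
$1\leq h\leq N$ and $n\geq0$,
\[
\sum_{g\in\cG}\bigl(V^*(s,h,g)-V^{\pi_{n+1}}(s,h,g)\bigr)
\geq\eta^h\Bigl(\sum_{g\in\cG}V^*(s,h,g)-1\Bigr).
\]
The right-hand side is positive unless every policy attains $V^*(s,h,g)$ for every $g$.
\end{restatable}

When goals are states, the last bracket is $|\cG|$ times the maximal goal sensitivity
of Modirshanechi et al.~\cite{modirshanechi2026}, a measure of how controllable the
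environment is.

\section{Demonstration}\label{sec:demo}

We compare Lemma~\ref{le:main} with the exact errors in the example of
\cite{strupl2022}. Take $\cS=\cA=\cG=\{0,1\}$, $\rho=\mathrm{id}$ and $N=1$.
Episodes start in state $0$ with horizon $1$ and a uniformly random goal.
Action $a$ leads to state $a$ with probability $\alpha\in(\frac12,1)$ and to the other
state otherwise. For $g_i=i$ we have $M_i=\{i\}$, and we can take
$1-\delta=(1-\alpha)/\alpha$.

If $\pi_0$ is uniform or optimal, then $b_0(\cdot|0,1)$ is uniform. Whenever
$b_n(\cdot|0,1)$ is uniform, \eqref{eq:bayes} gives $\pi_{n+1}(g|0,1,g)=\alpha$ for
both goals, so $b_{n+1}(\cdot|0,1)$ is uniform too. After every update, therefore,
\[
e_0+e_1=2(1-\alpha)=\frac{2(1-\delta)}{2-\delta}.
\]
For $\alpha=0.6$ this equals $0.8$, while the lemma guarantees $2/3$. For every
$\delta$, the bound $1-\delta$ is within a factor of two of the error in this example.
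Appendix~\ref{ap:demo} shows that the example has the smallest error possible.

\section{Conclusion}

The non-convergence result of \v{S}trupl et al.\ follows from a property of a single
eUDRL update: for both goals, the new policy keeps a fraction $1-\delta$ of the
average policy. Summing this bound over actions proves Lemma~\ref{le:main}, and
multiplying a bound of the same kind over time proves Lemma~\ref{le:horizons}.
Both arguments require every action to have some chance of reaching the goals in
question. They do not decide convergence when this fails, and they do not address
function approximation or finite samples.

\begin{thebibliography}{99}

\bibitem{brandfonbrener2022}
David Brandfonbrener, Alberto Bietti, Jacob Buckman, Romain Laroche, and Joan Bruna.
\newblock When does return-conditioned supervised learning work for offline
reinforcement learning? arXiv:2206.01079, 2022.

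\bibitem{eysenbach2022}
Benjamin Eysenbach, Soumith Udatha, Sergey Levine, and Ruslan Salakhutdinov.
\newblock Imitating past successes can be very suboptimal. arXiv:2206.03378, 2022.

\bibitem{ghosh2019}
Dibya Ghosh, Abhishek Gupta, Ashwin Reddy, Justin Fu, Coline Devin, Benjamin
Eysenbach, and Sergey Levine.
\newblock Learning to reach goals via iterated supervised learning.
arXiv:1912.06088, 2019.

\bibitem{kakade2002}
Sham Kakade and John Langford.
\newblock Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem{meyn2009}
Sean Meyn and Richard~L. Tweedie.
\newblock \emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem{modirshanechi2026}
Alireza Modirshanechi, Benjamin Eysenbach, Peter Dayan, and Eric Schulz.
\newblock Unifying goal-conditioned RL and unsupervised skill learning via
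control-maximization. arXiv:2605.06145, 2026.

\bibitem{paster2022}
Keiran Paster, Sheila McIlraith, and Jimmy Ba.
\newblock You can't count on luck: Why decision transformers and RvS fail in
stochastic environments. arXiv:2205.15967, 2022.

\bibitem{russo2026}
Daniel Russo.
\newblock Success conditioning as policy improvement: The optimization problem solved
by imitating success. arXiv:2601.18175, 2026.

\bibitem{schmidhuber2019}
J\"urgen Schmidhuber.
\newblock Reinforcement learning upside down: Don't predict rewards -- just map them
to actions. arXiv:1912.02875, 2019.

\bibitem{srivastava2019}
Rupesh~Kumar Srivastava, Pranav Shyam, Filipe Mutz, Wojciech Ja\'skowski, and
J\"urgen Schmidhuber.
\newblock Training agents using upside-down reinforcement learning.
arXiv:1912.02877, 2019.

\bibitem{strupl2022}
Miroslav \v{S}trupl, Francesco Faccio, Dylan~R. Ashley, J\"urgen Schmidhuber, and
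Rupesh~Kumar Srivastava.
\newblock Upside-down reinforcement learning can diverge in stochastic environments
with episodic resets. arXiv:2205.06595, 2022.

\bibitem{strupl2025}
Miroslav \v{S}trupl, Oleg Szehr, Francesco Faccio, Dylan~R. Ashley, Rupesh~Kumar
Srivastava, and J\"urgen Schmidhuber.
\newblock On the convergence and stability of upside-down reinforcement learning,
goal-conditioned supervised learning, and online decision transformers.
arXiv:2502.05672, 2025.

\bibitem{tsybakov2009}
Alexandre~B. Tsybakov.
\newblock \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{eUDRL Non-Optimality at Horizon 1}\label{ap:main}

\mainlemma*
\begin{proof}
Write $b(a):=b_n(a|s,1)$. We have $q_i>0$, since otherwise $M_i=\cA$ would meet the
nonempty set $M_{1-i}$. For $g=g_i$, the numerator of \eqref{eq:bayes} is at least
$(1-\delta)q_i\,b(a)$ and the denominator lies in $[(1-\delta)q_i,\,q_i]$, so
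\begin{equation}\label{eq:key}
\pi_{n+1}(a|s,1,g_i)\geq(1-\delta)\,b(a)\qquad\text{for all $a\in\cA$ and $i=0,1$.}
\end{equation}
(If $s$ is not visited, this holds because both distributions are uniform.)
Every action lies outside $M_0$ or outside $M_1$, so summing gives
\[
e_0(\pi_{n+1})+e_1(\pi_{n+1})\geq(1-\delta)\sum_{a\in\cA}b(a)=1-\delta.
\]
The entries summed on the left are zero in every optimal policy. Hence $\pi_{n+1}$ is
at distance at least $1-\delta$ from the set of optimal policies.
\end{proof}

\section{eUDRL Non-Optimality at Longer Horizons}\label{ap:horizons}

\horizonlemma*
\begin{proof}
Condition each term of \eqref{eq:segments} on the history up to
$(S_{t+h-1},A_{t+h-1})$. The last transition reaches $g$ with probability at least
$\eta$, so $d_n(s,h,a,g)\geq\eta\,d_n(s,h,a)$. If $d_n(s,h)>0$, then
$0<d_n(s,h,g)\leq d_n(s,h)$, and dividing gives
\begin{equation}\label{eq:keyh}
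\pi_{n+1}(a|s,h,g)\geq\eta\,b_n(a|s,h).
\end{equation}
If $d_n(s,h)=0$, both distributions are uniform and \eqref{eq:keyh} holds as well.

Let $D^\pi:=V^*-V^\pi$. It vanishes at $h=0$, and for $h\geq1$ the Bellman equations
give the one-step form of the performance difference identity~\cite{kakade2002}:
\[
D^\pi(s,h,g)=\sum_a\pi(a|s,h,g)\Bigl[\bigl(V^*(s,h,g)-Q^*((s,h,g),a)\bigr)
+\sum_{s'}p_T(s'|s,a)\,D^\pi(s',h-1,g)\Bigr].
\]
Regard $b_n$ as a CE policy that ignores the goal. Both terms in the square bracket
are nonnegative and $\eta\leq1$, so \eqref{eq:keyh} and induction on $h$ yield
\[
D^{\pi_{n+1}}(s,h,g)\geq\eta^h D^{b_n}(s,h,g).
\]
Under any policy $b$ that ignores the goal, the distribution of the final state does
not depend on $g$. Since $V^b(s,h,g)$ is the probability that $\rho$ maps this state
to $g$, we have $\sum_gV^b(s,h,g)=1$, and thus
\[
\sum_gD^b(s,h,g)=\sum_gV^*(s,h,g)-1.
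\]
Taking $b=b_n$ proves the inequality. The last display is nonnegative, and if it is
zero, then $D^b(s,h,g)=0$ for all $g$ and all such $b$. Given any $\pi$ and $g$, the
choice $b(\cdot|\cdot,\cdot):=\pi(\cdot|\cdot,\cdot,g)$ then shows that
$V^\pi(s,h,g)=V^b(s,h,g)=V^*(s,h,g)$.
\end{proof}

\section{Notes on Demonstration}\label{ap:demo}

The statement in \cite{strupl2022} contains no error bound, but its proof implicitly
gives $\max(e_0,e_1)\geq(1-\delta)/(2-\delta)$. For completeness we recover this
constant, in a stronger form which Section~\ref{sec:demo} shows to be sharp. Under the
hypotheses of Lemma~\ref{le:main},
\[
e_0(\pi_{n+1})+e_1(\pi_{n+1})\geq\frac{2(1-\delta)}{2-\delta}.
\]
Put $x_i:=\sum_{a\notin M_i}b_n(a|s,1)$, so that $x_0+x_1\geq1$. If $s$ is not
visited, then $e_i(\pi_{n+1})=x_i$ and the claim follows. Otherwise, for $g=g_i$, the
numerators in \eqref{eq:bayes} sum to $q_i(1-x_i)$ over $M_i$ and to at least
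$(1-\delta)q_ix_i$ over its complement. Therefore $e_i(\pi_{n+1})\geq f(x_i)$, where
$f(x):=(1-\delta)x/(1-\delta x)$. As $f$ is increasing and convex on $[0,1]$, we get
$f(x_0)+f(x_1)\geq2f(1/2)=2(1-\delta)/(2-\delta)$.

\end{document}
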